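# The 2-Means Objective of a Gaussian Sample Is an Average of Top Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the statistic behind the SigClust test, the between-cluster sum of squares $B_n$ of the optimal 2-means split, when the data come from a single Gaussian of growing dimension. Let $\Lambda(m)$ be the Marchenko–Pastur prediction for the largest sample eigenvalue from $m$ observations. We show that $\frac{\pi}{2}B_n$ equals $\int_0^1\Lambda(n\sqrt{1-q^2})\,dq$, up to an error of smaller order than the amount of overfitting. This holds for every covariance matrix of effective rank $o(n)$ for which overfitting dominates sampling noise. It follows that the null value of $B_n$ can be predicted from principal component analyses of subsamples. We use this to recalibrate SigClust, and we find the exact detection thresholds of both tests in an isotropic mixture model. The main tool is a closed formula for the ground state of a full replica symmetry breaking spherical spin glass with an arbitrary quadratic form added.

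## 1 Introduction

The 2-means algorithm splits any data set, including one drawn from a single Gaussian. SigClust (Liu et al. 2008) declares a split significant when it is better than the splits found in simulated Gaussian data. To understand the test, we need to know how good the best split of pure noise is.

Chakravarti, Balakrishnan and Wasserman (2019), henceforth CBW, analyze this problem in fixed dimension $d$. If the two leading eigenvalues of the covariance differ, the best split follows the first principal axis. If they are tied, many directions compete. CBW treat ties only for $d=2$, where the limit is the maximum of a Gaussian process on the circle.

In high dimensions many eigenvalues may be nearly tied, and the noise chooses the split. We ask how the resulting overfitting depends on the covariance, and how it is related to the overfitting of principal component analysis (PCA). The answer is that, up to the factor $2/\pi$, *2-means on $n$ points behaves like PCA on $n\sqrt{1-U^2}$ points, averaged over a uniform $U\in[0,1]$.* The same average works for every covariance. In particular, 2-means overfits between 1.198 and 1.571 times as much as PCA.

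### 1.1 Related Work

Hartigan (1978), Pollard (1982) and Bock (1985) give limit theorems for $k$-means in fixed dimension. Huang et al. (2015) study how errors in the estimated eigenvalues affect SigClust.

In growing dimension, Gaussian comparison (Gordon 1985) gives an explicit upper bound on $B_n$, which is in general not sharp. For identity covariance, the problem is essentially the ground state of the Gaussian Hopfield model. When $d\asymp n$, Stojnic (2023) evaluates variational characterizations of this ground state numerically. Montanari and Zhou (2024) conjecture a Parisi-type formula for related projection problems and characterize the values reached by message passing algorithms. Both works take the covariance to be the identity. We are not aware of an earlier closed formula for general covariance.

Without a quadratic term, the limit in our Theorem 4 is due to Chen and Sen (2017); see also Jagannath and Tobasco (2017). For identity covariance, Theorem 1 follows from that result by a Gaussian approximation, so our contribution is the dependence on the covariance. A quadratic term with a few eigenvalues of large multiplicity leads to a multi-species model, for which Bates and Sohn (2022) give a variational formula. Theorem 4 gives the value explicitly for every spectrum, including spectra with outliers.

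Our upper bound uses the method of Guerra (2003), in the form given by Aizenman, Sims and Starr (2003). The order parameter we choose solves a marginality equation familiar from Mézard and Parisi (1991). Our lower bound adapts the incremental constructions of Subag (2021) and Huang and Sellke (2023). The Gaussian approximation uses Lindeberg's method as in Chatterjee (2005).

### 1.2 Outline

Section 2 states the formula. Section 3 applies it to the calibration and power of SigClust. Section 4 states the underlying result for Gaussian fields, and Section 5 concludes. Proofs are in the Appendix.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $S^{k-1}$ for the unit sphere of $\mathbb R^k$. The letter $C$ denotes an absolute constant that may change from line to line. Limits are taken as $n\to\infty$, and both $d$ and the covariance may depend on $n$. We set
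$$M=\int_0^1(1-q^2)^{-1/4}\,dq=1.19814\ldots,$$
which is the arithmetic–geometric mean of $1$ and $\sqrt2$.

## 2 Setup and the Null Value of the Statistic

### 2.1 SigClust

Given $X_1,\dots,X_n\in\mathbb R^d$, let $S_n^2=\frac1n\sum_i\|X_i-\bar X\|^2$ and
$$B_n=S_n^2-\min_{a_1,a_2\in\mathbb R^d}\frac1n\sum_{i=1}^n\min_{j=1,2}\|X_i-a_j\|^2 .$$
SigClust rejects for small values of $T_n=1-B_n/S_n^2$. We consider the version studied by CBW, which takes its critical value from samples of size $n$ drawn from $N(\bar X,\hat\Sigma)$. Here $\hat\Sigma$ is the sample covariance.

### 2.2 The Value under the Null

Suppose the $X_i$ are i.i.d. $N(\mu,\Sigma)$, where $\Sigma\ne0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. For real $m>0$ define
$$\Lambda(m)=\inf_{x>\lambda_1}\Big\{x+\frac1m\sum_{j=1}^d\frac{x\lambda_j}{x-\lambda_j}\Big\},\qquad \Delta=\Lambda(n)-\lambda_1 .$$
The function $\Lambda$ is the classical expression for the upper edge of a sample covariance spectrum (Silverstein and Choi 1995). Thus $\Delta$ measures the overfitting of PCA. We assume
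$$n^{-1/2}\ll\Delta/\lambda_1\ll1. \tag{A}$$

The definition gives
$$\operatorname{tr}\Sigma/n\le\Delta\le2\sqrt{\lambda_1\operatorname{tr}\Sigma/n}+\operatorname{tr}\Sigma/n.$$
So the upper condition in (A) says exactly that the effective rank $\operatorname{tr}\Sigma/\lambda_1$ is $o(n)$. The lower condition says that overfitting exceeds the usual $n^{-1/2}$ sampling error. There is no other restriction on $d$, which may exceed $n$.

**Theorem 1.** *Under (A),*
$$\mathbb E\,\Big|\frac\pi2B_n-\int_0^1\Lambda\big(n\sqrt{1-q^2}\big)\,dq\Big|=o(\Delta).$$

**Remarks:**

1. The integral satisfies
$$M-o(1)\ \le\ \frac1\Delta\Big(\int_0^1\Lambda\big(n\sqrt{1-q^2}\big)dq-\lambda_1\Big)\ \le\ \frac\pi2 . \tag{1}$$
The lower end is attained in the limit when $\Sigma=I$, and the upper end when $\lambda_1-\lambda_2\gg\Delta$. We prove this in Appendix B.3.

2. For $\Sigma=I$ and $1\ll d\ll n$, the theorem gives
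$$\tfrac\pi2B_n=1+(2M+o_P(1))\sqrt{d/n}.$$
The Gaussian comparison bound has $\sqrt{\pi/2}=1.2533\ldots$ in place of $M$.

3. The proof separates the eigenvalues within $O(\Delta)$ of $\lambda_1$ from the others. On the first group the problem becomes a Gaussian field plus a quadratic form, which we solve in Section 4. The second group adds a deterministic amount.

## 3 A Spectral Calibration of SigClust

### 3.1 The Basic Statistic

Theorem 1 involves the unknown $\Sigma$, but only through PCA at sample sizes of at most $n$. These can be observed by discarding data.

Let $\hat\lambda_m$ be the largest eigenvalue of the unbiased sample covariance of $X_1,\dots,X_{m+1}$, and let $\hat\lambda=\hat\lambda_{n-1}$. With $m(q)=\lceil(n-1)\sqrt{1-q^2}\,\rceil$, define
$$\Pi_n=\int_0^1\hat\lambda_{m(q)}\,dq,\qquad Q_n=\frac{\frac\pi2B_n-\hat\lambda}{\Pi_n-\hat\lambda}.$$

**Theorem 2.** *For Gaussian data satisfying (A), $\mathbb E|\frac\pi2B_n-\Pi_n|=o(\Delta)$ and $Q_n\to1$ in probability.*

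Hence, for any fixed $\epsilon>0$, the test that rejects when $Q_n>1+\epsilon$ has type I error tending to zero under (A). It requires no simulation.

### 3.2 Power

We consider the symmetric mixture
$$\tfrac12N(-\theta e_1,\ I-\theta^2e_1e_1^T)+\tfrac12N(\theta e_1,\ I-\theta^2e_1e_1^T). \tag{2}$$
Its covariance is $I$. In the notation of CBW this is the case $\sigma_2^2=\sigma_1^2+a^2/4$, the boundary of their condition for consistency. Define
$$\mathcal G(h)=\int_0^1\inf_{z>h}\Big\{z+\frac1{z\sqrt{1-q^2}}\Big\}dq,\qquad \Psi(\rho)=\max_{h\ge0}\Big\{\mathcal G(h)-\frac{h^2}{4\rho}\Big\},$$
with $\Psi(0)=\mathcal G(0)=2M$. For $\ell\ge 2M$ let
$$\rho_\ell=\inf_{h:\ \mathcal G(h)>\ell}\ \frac{h^2}{4(\mathcal G(h)-\ell)} .$$
Numerically, $\rho_\pi\approx2.86$ and $\rho_{2M}\approx1.98$.

**Theorem 3.** *Suppose the data follow (2), with $1\ll d\ll n$ and $\theta^4=6\rho\sqrt{d/n}$ for a fixed $\rho\ge0$. Then $\sqrt{n/d}\,(\frac\pi2B_n-1)\to\Psi(\rho)$ in probability, while its bootstrap counterpart tends to $\pi$. Moreover:*

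1. ***SigClust:*** *At any fixed level in $(0,1)$, the rejection probability tends to $0$ if $\rho<\rho_\pi$ and to $1$ if $\rho>\rho_\pi$.*
2. ***Spectral calibration:*** *$Q_n\to(\Psi(\rho)-2)/(2M-2)$ in probability. This limit exceeds $1$ if and only if $\rho>\rho_{2M}$.*

**Remarks:**

1. The case $\rho=0$ is the spherical null. The statistic is centered at $2M$ and the bootstrap at $\pi$, so the size of SigClust tends to zero.

2. Since $n=36\rho^2d/\theta^8$, SigClust needs $(\rho_\pi/\rho_{2M})^2\approx2.09$ times as many observations as the test based on $Q_n$, in the limit of small $\epsilon$.

## 4 Gaussian Fields with a Quadratic Term

Let $\xi(q)=\sum_{p\ge1}\gamma_pq^{2p}$, where $\gamma_p\ge0$, $\gamma_1>0$ and $\xi'(1)<\infty$. Let $\mathcal H$ be the centered Gaussian field on $S^{k-1}$ with covariance $\frac4k\xi(u\cdot v)$. For a symmetric matrix $H$ with eigenvalues $h_1\ge\dots\ge h_k$, let
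$$e_H(t)=\inf_{z>h_1}\Big\{z+\frac tk\sum_{j=1}^k\frac1{z-h_j}\Big\}.$$
This is the upper edge of the free convolution of the spectrum of $H$ with a semicircle law of variance $t$.

**Theorem 4.** *Suppose $(\xi'')^{-1/2}$ is concave on $[0,1)$. There is a sequence $\epsilon_k\to0$, depending only on $\xi$, such that for every $k$ and every $H$,*
$$-\epsilon_k\ \le\ \mathbb E\max_{u\in S^{k-1}}\{u^THu+\mathcal H(u)\}-\int_0^1e_H(\xi''(q))\,dq\ \le\ 0 .$$

**Remarks:**

1. The concavity assumption is the known condition for full replica symmetry breaking when $H=0$. The key step, equation (6) below, shows that the same condition suffices for every $H$.

2. For 2-means the relevant kernel is
$$\xi(q)=\sqrt{1-q^2}+q\arcsin q-1. \tag{3}$$
Up to a constant factor, this is the covariance that CBW compute on the circle. Here $\xi''(q)=(1-q^2)^{-1/2}$, and $(1-q^2)^{1/4}$ is concave. The sample size in Theorem 1 is $n/\xi''(q)$.

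## 5 Conclusion

We have shown that the best 2-means split of a Gaussian sample has a value determined by PCA on subsamples. This gives the exact bias of SigClust at the spherical null and a way to remove it.

Two questions remain open. We have not found the fluctuations of $Q_n$, which a test with a prescribed positive limiting level would need. Our results also do not cover effective rank of order $n$. For $\Sigma=I$ and $d=n$ the formula would give $\sqrt{B_n}\approx1.7782$, close to the value $1.7788$ that Stojnic (2023) reports for the Hopfield model, but we do not expect it to be exact there.

## References

Aizenman, M., Sims, R. and Starr, S. (2003). Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Phys. Rev. B* 68.

Bai, Z. D. and Yin, Y. Q. (1988). Convergence to the semicircle law. *Ann. Probab.* 16.

Bates, E. and Sohn, Y. (2022). Free energy in multi-species mixed $p$-spin spherical models. *Electron. J. Probab.* 27.

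Bock, H. H. (1985). On some significance tests in cluster analysis. *J. Classification* 2.

Chakravarti, P., Balakrishnan, S. and Wasserman, L. (2019). Gaussian mixture clustering using relative tests of fit. arXiv:1910.02566.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chen, W.-K. and Sen, A. (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.* 350.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.

Guerra, F. (2003). Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.* 233.

Hartigan, J. A. (1978). Asymptotic distributions for clustering criteria. *Ann. Statist.* 6.

Huang, B. and Sellke, M. (2023). Algorithmic threshold for multi-species spherical spin glasses. arXiv:2303.12172.

Huang, H., Liu, Y., Yuan, M. and Marron, J. S. (2015). Statistical significance of clustering using soft thresholding. *J. Comput. Graph. Statist.* 24.

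Jagannath, A. and Tobasco, I. (2017). Low temperature asymptotics of spherical mean field spin glasses. *Comm. Math. Phys.* 352.

Liu, Y., Hayes, D. N., Nobel, A. and Marron, J. S. (2008). Statistical significance of clustering for high-dimension, low-sample size data. *J. Amer. Statist. Assoc.* 103.

Mézard, M. and Parisi, G. (1991). Replica field theory for random manifolds. *J. Physique I* 1.

Montanari, A. and Zhou, K. (2024). Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.

Pollard, D. (1982). A central limit theorem for $k$-means clustering. *Ann. Probab.* 10.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54.

Stojnic, M. (2023). Studying Hopfield models via fully lifted random duality theory. arXiv:2312.00071.

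Subag, E. (2021). Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.* 74.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Vitale, R. A. (2000). Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.* 128.

## Appendix A: Proof of Theorem 4

We use the Sudakov–Fernique inequality in the following form (Vitale 2000). If two Gaussian processes have the same mean function, and every increment of the first has variance at most that of the second, then the expected supremum of the first is at most that of the second.

Write $G_p(z)=\frac1k\sum_j(z-h_j)^{-p}$. We have $e_H(0)=h_1$. Replacing $z$ by $z+\sqrt{t'}$ in the definition of $e_H$ shows that
$$0\le e_H(t+t')-e_H(t)\le2\sqrt{t'} . \tag{4}$$

### A.1 The Upper Bound

**Step 1: A bound for step functions.** Fix $0=q_0<\dots<q_r=1$, $0<\mu_1<\dots<\mu_r$ and $z_0>h_1$. Let $\mu(q)=\mu_l$ on $(q_{l-1},q_l]$, and let $z(q)=z_0+\int_0^q\mu\,\xi''$. We claim that
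$$\mathbb E\max_u\{u^THu+\mathcal H(u)\}\le\int_0^1\big[z(q)+\xi''(q)G_1(z(q))\big]dq . \tag{5}$$

Put $m_l=k\mu_l/2$ and consider the tree with leaves $\alpha\in\mathbb N^r$. Label the edges below each vertex of depth $l-1$ by the points of an independent Poisson process with intensity $m_le^{-m_lx}dx$. Let $\eta_\alpha$ be the sum of the labels along the path to $\alpha$.

For a Poisson process $(x_i)$ with intensity $me^{-mx}dx$ and i.i.d. marks $W_i$, the variable $\max_i(x_i+W_i)$ has the law of $\max_ix_i+\frac1m\log\mathbb Ee^{mW}$. We apply this from the leaves upward. The exponential moments of the subtree maxima are finite because $m_l<m_{l+1}$. The result is that, for a function $U_r$ of independent marks on the edges of a path,
$$\mathbb E\max_\alpha(\eta_\alpha+U_r(\alpha))=\mathbb E\max_\alpha\eta_\alpha+U_0,\qquad U_{l-1}=\frac1{m_l}\log\mathbb E_le^{m_lU_l}.$$
Here $\mathbb E_l$ integrates the mark at level $l$.

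Let $\kappa(q)=q\xi'(q)-\xi(q)$. Give each edge at level $l$ two independent centered Gaussian marks:

- a scalar with variance $\frac4k(\kappa(q_l)-\kappa(q_{l-1}))$;
- a vector with covariance $\frac4k(\xi'(q_l)-\xi'(q_{l-1}))I_k$.

Let $Y_\alpha$ and $g_\alpha$ be their sums along the path to $\alpha$. Since $\xi$ is convex on $[-1,1]$, we have $\xi(R)+\kappa(q)\ge R\,\xi'(q)$, with equality at $R=q=1$. So $\mathcal H(u)+Y_\alpha$ has the same variances as $g_\alpha\cdot u$, and covariances at least as large. Sudakov–Fernique, applied conditionally on $\eta$, gives
$$\mathbb E\max_u\{u^THu+\mathcal H(u)\}+\mathbb E\max_\alpha(\eta_\alpha+Y_\alpha)\le\mathbb E\max_{\alpha,u}\{\eta_\alpha+u^THu+g_\alpha\cdot u\}.$$

For $U_r=Y_\alpha$ the recursion gives
$$U_0=\sum_l\mu_l(\kappa(q_l)-\kappa(q_{l-1}))=\int_0^1qz'(q)\,dq=z(1)-\int_0^1z(q)\,dq.$$

On the right side we use $u^THu+g\cdot u\le z(1)+\frac14g^T(z(1)I-H)^{-1}g$. For a standard normal $N$ and $a>mv/2$,
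$$\frac1m\log\mathbb E\exp\frac{m(x+\sqrt vN)^2}{4a}=\frac{x^2}{4(a-mv/2)}+\frac1{2m}\log\frac a{a-mv/2}.$$
At level $l$ we have $mv/2=z(q_l)-z(q_{l-1})$. So level $l$ replaces $z(q_l)$ by $z(q_{l-1})$ in the quadratic form, and adds
$$\frac1{k\mu_l}\sum_j\log\frac{z(q_l)-h_j}{z(q_{l-1})-h_j}=\int_{q_{l-1}}^{q_l}\xi''\,G_1(z)\,dq .$$
For the right side, therefore, $U_0=z(1)+\int_0^1\xi''G_1(z)\,dq$. Subtracting the two values of $U_0$ proves (5).

By continuity, (5) also holds when $0\le\mu_1\le\dots\le\mu_r$. It then holds for every continuous, nonnegative, nondecreasing $\mu$ on $[0,1)$. To see this, approximate $\mu$ from below by step functions. Use monotone convergence for the first term of the integrand, and the integrable bound $\xi''G_1(z_0)$ for the second.

**Step 2: The pointwise minimizer is admissible.** Let $y=(\xi'')^{-1/2}$. For each $q$, the integrand of (5) is minimized by the solution $z(q)$ of $G_2(z)=y(q)^2$, and its minimum is $e_H(\xi''(q))$. Since $y$ is nonincreasing, $z$ is nondecreasing. Differentiating the equation for $z$ gives
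$$\frac{z'(q)}{\xi''(q)}=-y'(q)\,\frac{G_2^{3/2}}{G_3}(z(q)),\qquad\text{and}\qquad \frac d{dz}\log\frac{G_2^{3/2}}{G_3}=3\,\frac{G_2G_4-G_3^2}{G_2G_3}\ge0 \tag{6}$$
by Cauchy–Schwarz. By concavity, $-y'$ is nonnegative and nondecreasing. Hence so is $\mu=z'/\xi''$, and (5) with $z_0=z(0)$ gives the upper bound. $\square$

### A.2 The Lower Bound

**Lemma 1.** *For $g\sim N(0,I_k)$ and $t\ge0$,*
$$\mathbb E\max_{u\in S^{k-1}}\{u^THu+2\sqrt{t/k}\;g\cdot u\}\ge e_H(t)-6\sqrt t\,k^{-1/4}.$$

*Proof.* The case $t=0$ is trivial. Otherwise, by scaling, shifting and rotating, we may take $t=1$, $h_1=0$ and $H$ diagonal. The objective is then concave and vanishes at $0$. Its maxima over the sphere and over the ball agree, because moving in the direction $\operatorname{sign}(g_1)e_1$ cannot decrease it. Since $e_H(1)\le2$, we may assume $k>81$.

Let $z_*$ solve $G_2(z_*)=1$. Put $z=\max(z_*,k^{-1/4})$ and $u_j=g_j/(\sqrt k(z-h_j))$. The objective at $u$ is
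$$W=\frac1k\sum_jg_j^2\Big[\frac1{z-h_j}+\frac z{(z-h_j)^2}\Big]\ge0 .$$
If $z=z_*$, then $\mathbb EW=e_H(1)$. Otherwise $\mathbb EW\ge G_1(z)\ge e_H(1)-k^{-1/4}$. We also have
$$\mathbb EW^2\le3(\mathbb EW)^2,\qquad \mathbb E\|u\|^2=G_2(z)\le1,\qquad \operatorname{Var}\|u\|^2=2G_4(z)/k\le2k^{-1/2}.$$
By concavity, the objective at $u/\max(1,\|u\|)$ is at least $W(1-(\|u\|^2-1)_+)$. By Cauchy–Schwarz its expectation is at least $(1-\sqrt6\,k^{-1/4})\mathbb EW$. The lemma follows because $1+2\sqrt6<6$. $\square$

**Step 1: Reductions.** Truncating the series for $\xi$ removes an independent centered part of the field, so it cannot increase the expected maximum. By (4), a high enough truncation changes the integral by an arbitrarily small amount, uniformly in $H$. The lower bound will not use concavity, so we may assume that $\xi$ is a polynomial. For a polynomial $\zeta$ with nonnegative coefficients, let $\mathcal H_\zeta$ denote the Gaussian random polynomial with covariance $\frac4k\zeta(x\cdot x')$.

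Fix an integer $r$, and let $H'=H\oplus h_1I_{3r}$ act on $\mathbb R^{k+3r}$. We claim that enlarging the space in this way raises the expected maximum by at most
$$2\sqrt{\xi'(1)(3r+1)/k}. \tag{7}$$
Take $H$ diagonal and write $u=(x,w)$, where $x\in\mathbb R^{3r+1}$ collects the first coordinate and the new ones. Let $\bar u=(\|x\|,w)\in S^{k-1}$. Then $u^TH'u=\bar u^TH\bar u$, and
$$0\le\bar u\cdot\bar u'-u\cdot u'\le\tfrac12\|x-x'\|^2.$$
So the increments of $\mathcal H_\xi(u)$ are dominated by those of $\mathcal H(\bar u)+2\sqrt{\xi'(1)/k}\;g\cdot x$, where $g$ is an independent standard Gaussian vector. Sudakov–Fernique gives (7).

**Step 2: Orthogonal increments.** Let $\delta=1/r$, $\zeta_0=\xi$, and for $j\ge1$ let
$$\zeta_j(s)=\xi(j\delta+s)-\xi(j\delta)-\xi'((j-1)\delta)\,s .$$
Put $t_j=\zeta_j'(0)/\delta$. Let $E_j$ be the infimum, over subspaces $L\subset\mathbb R^{k+3r}$ of codimension at most $3j$, of
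$$\mathbb E\max\{x^TH'x+\mathcal H_{\zeta_j}(x):\ x\in L,\ \|x\|^2=1-j\delta\}.$$
Then $E_r=0$, and $E_0$ is the expected maximum in the enlarged space.

Fix $j<r$ and such an $L$. Write $\mathcal H_{\zeta_j}(x)=g\cdot x+\mathcal R(x)$, where $g\sim N(0,\frac{4\delta t_j}kI)$ and the independent field $\mathcal R$ collects the terms of degree at least two. Let $v$ maximize $v^TH'v+g\cdot v$ over $v\in L$ with $\|v\|^2=\delta$. By Cauchy interlacing, the $k$ largest eigenvalues of $H'$ compressed to $L$ are at least $h_1,\dots,h_k$ respectively. Lemma 1 therefore gives
$$\mathbb E[v^TH'v+g\cdot v]\ge\delta\big(e_H(t_j)-6\sqrt{t_j}\,k^{-1/4}\big).$$

For $w\in L\cap\{v,g,H'v\}^\perp$, the objective at $v+w$ is
$$[v^TH'v+g\cdot v]+\mathcal R(v)+[w^TH'w+\mathcal R(v+w)-\mathcal R(v)].$$
Given $g$, the variable $\mathcal R(v)$ is centered, and $w\mapsto\mathcal R(v+w)-\mathcal R(v)$ has covariance $\frac4k\zeta_{j+1}(w\cdot w')$. Hence
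$$E_j\ge\delta\big(e_H(t_j)-6\sqrt{t_j}\,k^{-1/4}\big)+E_{j+1}.$$

We sum over $j$. For $j\ge1$, $t_j$ is the average of $\xi''$ over $[(j-1)\delta,j\delta]$. So by (4), $\delta\sum_{j<r}e_H(t_j)$ converges to $\int_0^1e_H(\xi'')\,dq$ as $r\to\infty$, uniformly in $H$. Using (7), and letting first $k\to\infty$ and then $r\to\infty$, completes the proof. $\square$

## Appendix B: Proof of Theorem 1

We treat 2-means and PCA together. For a set $\mathcal S\subset S^{n-1}$ and an $n\times d$ standard Gaussian matrix $\mathbf Z$, let
$$\psi(y)=\max_{s\in\mathcal S}\frac{s\cdot y}{\sqrt n},\qquad V(\Sigma)=\max_{v\ne0}\frac{\psi(\mathbf Zv)}{\sqrt{v^T\Sigma^{-1}v}} .$$
We discard zero eigenvalues and take $\Sigma$ diagonal. The two cases are as follows.

| Case | $\mathcal S$ | $V^2$ has the law of | $c$ | $f(x)$ | $\xi(q)$ |
|---|---|---|---|---|---|
| 2-means | centered unit vectors taking two values | $B_n$ | $\sqrt{2/\pi}$ | $2(\lvert x\rvert/c-1)$ | equation (3) |
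| PCA | $S^{n-1}$ | $\hat\lambda_n$ | $1$ | $x^2-1$ | $q^2/2$ |

In both cases $\xi''\ge1$ and $\int_0^1\xi''=c^{-2}$. For standard normals $N,N'$ with correlation $q$, we have $\mathbb Ef(N)=0$ and $\mathbb Ef(N)f(N')=4\xi(q)$. We will prove that, under (A),
$$\mathbb E\,\Big|\frac{V^2}{c^2}-\int_0^1\Lambda\big(n/\xi''(q)\big)dq\Big|=o(\Delta). \tag{8}$$
The 2-means case is Theorem 1. The PCA case is a version of the classical edge formula, which we need for Theorem 2.

We use Gaussian concentration, the Gaussian Poincaré inequality and Dudley's entropy bound. We also use two facts about an $n\times k$ standard Gaussian matrix with $k\le n$ (Vershynin 2018):
$$\|\mathbf Z\|\le\sqrt n+\sqrt k+O_P(1),\qquad \mathbb E\|\mathbf Z^T\mathbf Z/n-I\|\le C\sqrt{k/n}.$$

### B.1 Gaussian Approximation

In this subsection $\mathbf Z$ is $n\times k$ with rows $Z_i$, and $k=o(n)$. For $v\in S^{k-1}$, let
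$$\mathbb G(v)=(nk)^{-1/2}\sum_if(v\cdot Z_i),$$
and let $s(v)$ be any maximizer in the definition of $\psi(\mathbf Zv)$. Obtain $\mathbf Y$ from $\mathbf Z$ by replacing $Z_{i1}$ with $\sqrt{1-\theta^2}Z_{i1}+\theta\varepsilon_i$, where the $\varepsilon_i$ are independent random signs. We assume $\theta\to0$, and $\theta=0$ in the PCA case.

**Lemma 2.** *For each fixed $\eta\in(0,1)$:*

*(i) $\mathbb E\sup|\mathbb G|\le C$ and $\mathbb E\sup_{\|v-v'\|\le\eta}|\mathbb G(v)-\mathbb G(v')|\le C\sqrt\eta$. The same bounds hold for $\mathcal H$.*

*(ii) Uniformly in $v$,*
$$\psi(\mathbf Yv)^2/c^2=1+\theta^4v_1^4/6+\sqrt{k/n}\,\mathbb G(v)+O(\theta^6)+o_P(\sqrt{k/n}).$$

*(iii) $\sup_{\|v-v'\|\le\eta}\|s(v)-s(v')\|^2\le C\sqrt\eta+o_P(1)$.*

*Proof.* For PCA, $\mathbb G(v)=\sqrt{n/k}\,v^T(\mathbf Z^T\mathbf Z/n-I)v$ and $s(v)=\mathbf Zv/\|\mathbf Zv\|$, so the claims about $\mathbb G$, $\psi$ and $s$ are immediate. In both cases the increments of $\mathcal H$ have variance at most $C\|v-v'\|^2/k$, and Dudley's bound gives (i) for $\mathcal H$. It remains to treat 2-means.

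(i) For $w\in S^k$ and $|t|\le1$, let $U(w,t)$ be $(nk)^{-1/2}$ times the centered sum of the variables $|w\cdot(Z_i,\varepsilon_i)-t|$. Its increments are sub-Gaussian with scale $C(\|w-w'\|+|t-t'|)/\sqrt k$. Dudley's bound gives (i) for $U$, and $\mathbb G(v)=\frac2cU((v,0),0)$.

(ii) Let bars denote averages over $i$. For $y\in\mathbb R^n$, $\psi(y)^2$ is the between-cluster sum of squares of $y_1,\dots,y_n$. Writing the two centers as $t\pm a$ and optimizing over $a$ gives $\psi(y)^2=\max_tJ_y(t)$, where
$$J_y(t)=\big(\overline{|y-t|}\big)^2-(\bar y-t)^2=\operatorname{var}(y)-\operatorname{var}(|y-t|)=4\,\overline{(y-t)_+}\;\overline{(t-y)_+}.$$
Every optimal partition splits the $y_i$ at a maximizer of $J_y$.

The entries of $y=\mathbf Yv$ have the law of $\sqrt{1-b^2}N+b\varepsilon$, with $b=\theta v_1$. Let $J^b$ be the population version of $J_y$. For small $b$ this law is symmetric and log-concave. The last expression for $J_y$ and Prékopa's theorem then show that $J^b$ is even and log-concave, so it is maximized at $0$. Since $(J^0)''(0)=4/\pi-2<0$, we have $\sup_{|t|\ge a}J^0(t)<J^0(0)$ for every $a>0$. The expansion $\mathbb E|N+x|=c(1+x^2/2-x^4/24+O(x^6))$ gives
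$$J^b(0)=c^2\big(1+b^4/6+O(b^6)\big).$$

Next we localize the maximizer. Let $\mathcal W(y)$ be the quadratic Wasserstein distance between the empirical law of $y$ and $N(0,1)$. It is $n^{-1/2}$-Lipschitz in $y$, and $\mathbb E\mathcal W(\mathbf Zv)\to0$. Gaussian concentration on a net of the sphere, together with $k=o(n)$, gives $\sup_v\mathcal W(\mathbf Zv)=o_P(1)$. The same holds for $\mathbf Y$, because $\|\mathbf Y-\mathbf Z\|=O_P(\theta\sqrt n)$.

The standard deviations of $y$ and $|y-t|$ are 1-Lipschitz for the Wasserstein distance. Hence $\sup_{v,t}|J_{\mathbf Yv}(t)-J^0(t)|=o_P(1)$. So there are $a_n\to0$ such that, with probability tending to one, all maximizers lie in $[-a_n,a_n]$ for every $v$.

On this interval, the modulus of continuity of $U$ and the bound $\sup_v|\bar y|=O_P(\sqrt{k/n})$ give, uniformly,
$$J_{\mathbf Yv}(t)=J^b(t)+2c\sqrt{k/n}\;U((v,0),0)+o_P(\sqrt{k/n}).$$
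Maximizing over $t$ proves (ii).

(iii) Uniformly in $v$, the split point is $o_P(1)$ and the empirical law of $\mathbf Zv$ tends to $N(0,1)$. So the entries of $\sqrt n\,s(v)$ are $1+o_P(1)$ on the upper group and $-1+o_P(1)$ on the lower group. With probability tending to one, an index changes group between $v$ and $v'$ only if $|Z_i\cdot v|\le2\sqrt\eta$ or $|Z_i\cdot(v-v')|>\sqrt\eta$. The fraction of such indices is at most $C\sqrt\eta+o_P(1)$. $\square$

**Lemma 3.** *Uniformly over continuous functions $\phi$ on $S^{k-1}$,*
$$\mathbb E\max(\phi+\mathbb G)-\mathbb E\max(\phi+\mathcal H)\to0,\qquad \operatorname{Var}\max(\phi+\mathbb G)\le C/k .$$

*Proof.* As a function of $\mathbf Z$, the maximum has squared gradient at most $\sup_v(nk)^{-1}\sum_if'(v\cdot Z_i)^2$. The Poincaré inequality gives the variance bound.

For the means, take an $\eta$-net with at most $(3/\eta)^k$ points, and replace $\phi$ at each net point by its supremum over that point's cell. By Lemma 2(i), restricting to the net changes each expected maximum by at most $C\sqrt\eta$. Next replace $\max_vx_v$ by $(\beta k)^{-1}\log\sum_ve^{\beta kx_v}$, at a cost of at most $\log(3/\eta)/\beta$.

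Now replace the $n$ summands $\zeta(v)=f(v\cdot Z_i)$, one at a time, by independent centered Gaussian fields with the same covariance. With the other summands fixed, the smoothed maximum is a constant plus $(\beta k)^{-1}\ell(\beta\sqrt{k/n})$. Here $\ell(a)=\log\langle e^{a\zeta}\rangle$, and $\langle\cdot\rangle$ is a weighted average over the net that is independent of $\zeta$.

The expectations of $\ell'(0)$ and $\ell''(0)$ depend only on the covariance of $\zeta$. Also
$$|\ell'''(a)|\le8\langle|\zeta|^3e^{a\zeta}\rangle\langle e^{-a\zeta}\rangle,$$
which has expectation at most $C$ for $0\le a\le1/10$, by Cauchy–Schwarz. By Taylor's theorem, the $n$ replacements cost at most $C\beta^2\sqrt{k/n}$ in total. Let $n\to\infty$, then $\beta\to\infty$, then $\eta\to0$. $\square$

### B.2 Removing Small Eigenvalues

**Lemma 4.** *If $\Sigma=\Sigma_1\oplus\Sigma_2$ and $x>\|\Sigma_2\|$, then*
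$$(\mathbb EV(\Sigma))^2\le\mathbb E\big[V(\Sigma_1\oplus x)^2\big]+\tfrac1n\operatorname{tr}(\Sigma_2^{-1}-x^{-1}I)^{-1}.$$

*Proof.* Split $\mathbf Z=[\mathbf Z_1,\mathbf Z_2]$ and $v=(v_1,v_2)$ accordingly, and let $F=\Sigma_2^{-1}-x^{-1}I$. For unit vectors $s$, the increments of $s^T\mathbf Z_2v_2$ are dominated by those of $\|v_2\|\,g\cdot s+g'\cdot v_2$, where $g,g'$ are independent standard Gaussian vectors. Conditioning on $\mathbf Z_1$ and applying Sudakov–Fernique,
$$\mathbb EV(\Sigma)\le\mathbb E\max_{v^T\Sigma^{-1}v=1}\big\{\psi(\mathbf Z_1v_1+\|v_2\|g)+g'\cdot v_2/\sqrt n\big\}.$$
The first term is at most $V(\Sigma_1\oplus x)(1-v_2^TFv_2)^{1/2}$. The second is at most $(g'^TF^{-1}g'/n)^{1/2}(v_2^TFv_2)^{1/2}$. The Cauchy–Schwarz and Jensen inequalities finish the proof. $\square$

### B.3 Proof of (8) and (1)

Normalize $\lambda_1=1$, and let $A=\Sigma^{-1}-I$ have diagonal entries $a_j$. The Poincaré inequality gives $\operatorname{Var}V\le1/n=o(\Delta^2)$. Hence it suffices to identify $(\mathbb EV)^2$ up to $o(\Delta)$. For the same reason, any bound on $V$ that holds with probability at least $1/2$ holds for $\mathbb EV$ up to $o(\Delta)$.

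**Step 1: Splitting the formula.** For an index set $\mathcal I$ containing $1$, let
$$D_{\mathcal I}(t)=\inf_{z>0}\Big\{z+\frac tn\sum_{j\in \mathcal I}\frac1{z+a_j}\Big\},$$
and write $D$ when $\mathcal I$ contains every index. The substitution $x=1/(1-z)$ gives
$$\Lambda(n/t)-1=\inf_{0<z<1}\Big\{\frac z{1-z}+\frac tn\sum_j\frac1{z+a_j}\Big\}.$$
So for $t\ge1$ we have $D(t)\le\Lambda(n/t)-1\le t\Delta$. Also $\Lambda(n/t)-1\le D(t)/(1-D(t))$ whenever $D(t)<1$. Since $\xi''$ is integrable, dominated convergence reduces (8) to
$$(\mathbb EV)^2/c^2=1+\int_0^1D(\xi'')\,dq+o(\Delta). \tag{9}$$

The minimizer for $D(t)$ satisfies $z\le t\Delta$. In particular $\frac1n\sum_j(\Delta+a_j)^{-1}\le\Delta$. For $K\ge1$ put
$$\mathcal I=\{j:a_j\le K\Delta\},\qquad k=|\mathcal I|,\qquad R_K=\frac1n\sum_{a_j>K\Delta}\frac1{a_j}.$$
Then $k\le(K+1)n\Delta^2$ and $R_K\le2\Delta$. For $z\le t\Delta$ and $a>K\Delta$, we have $(1-t/K)_+/a\le1/(z+a)\le1/a$. Therefore
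$$0\le D_{\mathcal I}(t)+tR_K-D(t)\le2t\Delta\min(1,t/K). \tag{10}$$
Integrating at $t=\xi''(q)$, we obtain numbers $\delta_K\to0$ such that
$$0\le\int_0^1D_{\mathcal I}(\xi'')\,dq+\frac{R_K}{c^2}-\int_0^1D(\xi'')\,dq\le\delta_K\Delta. \tag{11}$$

**Step 2: The leading eigenvalues.** Fix $K$. Both $\|A_{\mathcal I}\|$ and $\sqrt{k/n}$ are $O(\Delta)$. So Lemma 2 with $\theta=0$ gives
$$V(\Sigma_{\mathcal I})^2/c^2=1+\max_{v\in S^{k-1}}\{\sqrt{k/n}\,\mathbb G(v)-v^TA_{\mathcal I}v\}+o_P(\Delta).$$
Apply Lemma 3 and Theorem 4 with $H=-\sqrt{n/k}\,A_{\mathcal I}$, for which $\sqrt{k/n}\,e_H(t)=D_{\mathcal I}(t)$. The errors are $O_P(n^{-1/2})$, $o(\sqrt{k/n})$ and $\epsilon_k\sqrt{k/n}$. All three are $o_P(\Delta)$, even if $k$ stays bounded, because $n\Delta^2\to\infty$. Thus
$$V(\Sigma_{\mathcal I})^2/c^2=1+\int_0^1D_{\mathcal I}(\xi'')\,dq+o_P(\Delta). \tag{12}$$
The same formula holds for $\Sigma_{\mathcal I}\oplus1$, since one more index with $a_j=0$ raises $D_{\mathcal I}(t)$ by at most $2\sqrt{t/n}$.

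**Step 3: The upper bound in (9).** Apply Lemma 4 with $\Sigma_1=\Sigma_{\mathcal I}$ and $x=1$. Then use (12) and (11), and let $K\to\infty$.

**Step 4: The lower bound in (9).** It suffices to work along a subsequence on which $R_K/\Delta$ converges for every integer $K$. The limits are nonincreasing in $K$. Given a small $\epsilon>0$, we can therefore fix $K$ such that $\delta_K\le\epsilon$ and such that, for every integer $K'>K$, eventually
$$R_{K'}\ge R_K-\epsilon\Delta. \tag{13}$$

Let $\mathbf Z_1,A_1$ be the blocks indexed by $\mathcal I$. Let $\mathbf Z_2,A_2$ be the blocks with $a_j>K'\Delta$, where $K'$ is chosen below. If the second block is empty, then (11)–(13) and $V\ge V(\Sigma_{\mathcal I})$ already give the bound. Otherwise we construct a test vector $(v_1,v_2)$, with all remaining coordinates equal to zero.

Let the unit vector $v_1$ attain $V(\Sigma_{\mathcal I})$. Put $y=\mathbf Z_1v_1$, $s=s(v_1)$ and $g'=\mathbf Z_2^Ts$. Then $g'$ is standard Gaussian and independent of $\mathbf Z_1$. Define
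$$v_2=\frac{A_2^{-1}g'}{c\sqrt n},\qquad \omega=\frac{g'^TA_2^{-1}g'}n,\qquad \tau=\|v_2\| .$$
We have $\mathbb E\omega=R_{K'}$ and $\operatorname{Var}\omega\le4/n$, so $\omega=R_{K'}+o_P(\Delta)$. With probability tending to one, $\omega\le3\Delta$ and $\tau^2\le\omega/(c^2K'\Delta)\le3/(c^2K')$.

Given $\mathbf Z_1$, the matrix $(I-ss^T)\mathbf Z_2$ is independent of $g'$. So we can write
$$\mathbf Z_2v_2=(\sqrt n\,\omega/c)\,s+\tau(I-ss^T)g,$$
where $g\sim N(0,I_n)$ is independent of $(\mathbf Z_1,g')$.

Apply Lemma 2 to the matrix $[\mathbf Z_1,g]$ and the unit vectors $(v_1,0)$ and $(v_1,\tau)/\sqrt{1+\tau^2}$. Their distance is at most $\tau$. Let $s'$ attain $\psi(y+\tau g)$. If $K'$ is large enough in terms of $K$ and $\epsilon$, then for large $n$, with probability at least $3/4$,
$$\tau^2\le\epsilon,\qquad s\cdot s'\ge1-\epsilon,\qquad \psi(y+\tau g)^2\ge(1+\tau^2)\big(\psi(y)^2-\epsilon\Delta\big).$$
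On this event, taking $s'$ in the definition of $\psi$ gives
$$\psi(\mathbf Z_1v_1+\mathbf Z_2v_2)\ge\psi(y+\tau g)+(1-\epsilon)\omega/c-O_P(n^{-1/2}).$$
The test vector also satisfies
$$v^T\Sigma^{-1}v\le(1+\tau^2)\big(1+v_1^TA_1v_1+\omega/c^2\big).$$
Since $\psi(y)=c+O_P(\Delta)$ and $v_1^TA_1v_1=O(\Delta)$, we conclude that
$$V^2\ge\frac{\psi(y)^2+2\omega-C\epsilon\Delta-o_P(\Delta)}{1+v_1^TA_1v_1+\omega/c^2}=V(\Sigma_{\mathcal I})^2+\omega-C\epsilon\Delta-o_P(\Delta).$$
Together with (11)–(13), this gives the lower bound in (9) up to $C\epsilon\Delta$. As $\epsilon$ is arbitrary, (8) follows.

**Step 5: Proof of (1).** The upper bound follows from $\Lambda(n/t)-1\le t\Delta$. Replacing $z$ by $z/\sqrt t$ in the definition of $D$ shows that $D(t)\ge\sqrt t\,D(1)$ for $t\ge1$, with equality when $A=0$. Since $D(1)\sim\Delta$, this gives the lower bound and its equality case. If $1-\lambda_2\gg\Delta$, then for each $K$ we eventually have $\mathcal I=\{1\}$. In that case (10) gives $D(t)=tD(1)+o(\Delta)$, and the upper end is attained. $\square$

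## Appendix C: Proofs of the Results in Section 3

### C.1 Proof of Theorem 2

Take $\lambda_1=1$. For $m\le m'$, the definition of $\Lambda$ gives
$$\Lambda(m')-1\le\Lambda(m)-1\le\frac{m'}m\big(\Lambda(m')-1\big). \tag{14}$$
So for each fixed $q<1$, condition (A) holds at sample size $m(q)$. The PCA case of (8) and inequality (14) then give
$$\mathbb E\big|\hat\lambda_{m(q)}-\Lambda\big(n\sqrt{1-q^2}\big)\big|=o(\Delta).$$

To integrate over $q$ we need a dominating function. Lemma 4 with $\Sigma_1$ empty, together with the variance bound, gives $\mathbb E\hat\lambda_m\le\Lambda(m)+1/m$ for every $m\ge1$. Also $\hat\lambda_m$ is at least the sample variance of the first coordinate. Hence, for large $n$ and all $m\le n$,
$$\mathbb E|\hat\lambda_m-1|\le\Lambda(m)-1+Cm^{-1/2}\le C\,\frac nm\,\Delta .$$
Since $n/m(q)\le2(1-q^2)^{-1/2}$, dominated convergence gives
$$\mathbb E\,\Big|\Pi_n-\int_0^1\Lambda\big(n\sqrt{1-q^2}\big)dq\Big|=o(\Delta).$$
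Theorem 1 now gives the first claim. By (1) and $\hat\lambda=\Lambda(n)+o_P(\Delta)$, we have $\Pi_n-\hat\lambda\ge(M-1-o_P(1))\Delta$. This gives the second claim. $\square$

### C.2 Proof of Theorem 3

Represent the data by the matrix $\mathbf Y$ of Appendix B.1, with $k=d$.

**Step 1: The statistic.** By Lemma 2(ii),
$$\sqrt{n/d}\,\big(\tfrac\pi2B_n-1\big)=\max_v\{\rho v_1^4+\mathbb G(v)\}+o_P(1).$$
For $H=he_1e_1^T$ with $h\ge0$, the quantity $e_H(t)$ is within $2\sqrt{t/d}$ of $\inf_{z>h}(z+t/z)$. So Lemma 3 and Theorem 4 give
$$\max_v\{hv_1^2+\mathbb G(v)\}\to\mathcal G(h)$$
in probability. This settles the case $\rho=0$.

Both sides are 1-Lipschitz in $h$, so the convergence is uniform on $[0,2\rho]$. For $\rho>0$ we have $\rho v_1^4=\max_{0\le h\le2\rho}\{hv_1^2-h^2/(4\rho)\}$. The maximum defining $\Psi$ is also attained on $[0,2\rho]$, because $\mathcal G$ is 1-Lipschitz. Exchanging the two maxima gives the limit $\Psi(\rho)$.

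**Step 2: The eigenvalues.** The sample covariances of the first $m+1$ rows of $\mathbf Y$ and $\mathbf Z$ differ only in their first row and column. The off-diagonal part of the difference has expected squared Frobenius norm at most $C\theta^2d/m$. Its diagonal entry has second moment at most $C/m$. So the expected operator norm of the difference is $o(\sqrt{d/m})$, uniformly in $m$.

Appendix C.1 with $\Sigma=I$ now gives, in probability,
$$\sqrt{n/d}\,(\hat\lambda-1)\to2,\qquad \sqrt{n/d}\,(\Pi_n-1)\to2M .$$
Combined with Step 1, this gives the limit of $Q_n$.

**Step 3: The bootstrap.** For standard Gaussian data with $1\ll d\ll n$, the empirical spectrum of $H=\sqrt{n/d}\,(\hat\Sigma-I)$ converges to the semicircle law on $[-2,2]$ (Bai and Yin 1988). By Step 2 the same holds under (2). Moreover $h_1\to2$ and $\|H\|=O_P(1)$.

Let $\hat\Lambda$ denote the function $\Lambda$ computed from $\hat\Sigma$. The Stieltjes transform of the semicircle law takes the value $w\in(0,1)$ at $z=w+1/w$. Substituting $x=1+z\sqrt{d/n}$ in the definition of $\hat\Lambda$ therefore gives, for fixed $t\ge1$,
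$$\sqrt{n/d}\,\big(\hat\Lambda(n/t)-1\big)=e_H(t)+o_P(1)\to\inf_{0<w<1}\Big\{w+\frac1w+tw\Big\}=2\sqrt{1+t}.$$
The infima converge because the functions of $z$ are convex and the limit has its minimum at some $z>2$.

Pass to a subsequence along which these limits hold almost surely. Then $\hat\Sigma$ satisfies (A), and Theorem 1 applies conditionally on the data. With (14) providing domination, the bootstrap statistic $B_n^*$ satisfies
$$\sqrt{n/d}\,\big(\tfrac\pi2B_n^*-1\big)\to2\int_0^1\sqrt{1+(1-q^2)^{-1/2}}\;dq=4\int_0^1\sqrt{1-s^2}\,ds=\pi .$$
The middle equality uses the substitution $\sqrt{1-q^2}=1-s^2$.

**Step 4: The thresholds.** For both the data and the bootstrap sample,
$$S_n^2/d=1+O_P(n^{-1/2})=1+o_P(\sqrt{d/n}).$$
So the rejection probability of SigClust tends to $1$ if $\Psi(\rho)>\pi$, and to $0$ if $\Psi(\rho)<\pi$.

By the definition of $\rho_\ell$, we have $\Psi(\rho)>\ell$ if and only if $\rho>\rho_\ell$. If $0<\rho<\rho_\pi$, then $\mathcal G(h)-h^2/(4\rho)<\pi$ for every $h\ge0$. Since the maximum is attained, $\Psi(\rho)<\pi$. Finally, $\Psi(0)=2M<\pi$. This proves both parts of the theorem. $\square$
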